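# A Dichotomy for Monotone Matrix Equations: Bounded Nonlinear Depth and P-time, or PosSLP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination probabilities of a probabilistic one-counter automaton form the least nonnegative solution of a matrix equation $X=K+A_1X+A_2X^2$. Stewart, Etessami and Yannakakis showed that rounded decomposed Newton's method approximates this solution in P-time. One reason is that the underlying scalar system has *nonlinear depth* at most 1. We ask which other matrix equations can be solved in P-time.

We answer this for every fixed *format*: a single polynomial equation in one unknown matrix, of any degree, whose matrix and scalar coefficients are independent nonnegative rational inputs. Up to transposition, the tractable formats lie in four explicit families. Their nonlinear depth is at most 3. Given an upper bound on the least solution, Newton's method approximates it in time polynomial in the input size and $\log\frac1\epsilon$, in the Turing model.

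For every other format, the nonlinear depth can grow linearly with the dimension. Approximating one entry of the least solution within a constant additive error is then PosSLP-hard, even when all entries are at most 1. The hard formats include $X=K+\lambda X^2+AXC$ and $X=K+AX^2+XBX$.

## 1 Introduction

Many infinite-state probabilistic models are analyzed by solving one equation in one unknown matrix [3, 9, 10].

- Quasi-birth-death processes (QBDs), or equivalently probabilistic one-counter automata, lead to $X=K+A_1X+A_2X^2$.
- Chains of M/G/1 type lead to $X=K+\sum_jA_jX^j$.
- Fluid queues lead to the Riccati equation $X=K+AX+XC+XBX$.
- Tree-like processes lead to $X=K+AX+\sum_lD_lXE_lX$.

In each case the coefficients are nonnegative, and one wants the least nonnegative solution.

Read entry by entry, each of these equations is a *monotone polynomial system* (MPS), and Newton's method applies to all of them. Their complexity nevertheless differs sharply. The first is solvable in P-time, while the last is as hard as an arbitrary recursive Markov chain. This paper determines which features of the written form of an equation decide between these outcomes.

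**Previous Work.** Etessami and Yannakakis [8] introduced decomposed Newton's method for MPSs. They also proved that approximating termination probabilities of recursive Markov chains is hard for PosSLP, the problem that captures unit-cost rational arithmetic [2]. Esparza, Kiefer and Luttenberger [5] bounded the rate of convergence, and gave systems of nested square roots on which it is exponentially slow.

Etessami, Wojtczak and Yannakakis [7] showed that tree-like processes are equivalent to recursive Markov chains. For QBDs they proved two structural facts: a dependency path meets at most one nonlinear component, and positive termination probabilities are at worst exponentially small. The path-length bound behind the second fact was later made tight in [4].

Stewart, Etessami and Yannakakis [11] proved that rounded decomposed Newton's method takes time polynomial in the input size, $\log\frac1\epsilon$, the logarithms of the extreme coordinates of the solution, and $2^f$. Here $f$ is the nonlinear depth. This placed QBDs in P-time. Branching processes are in P-time for a different reason [6].

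A Boolean analogue of our question was studied for Datalog. Afrati and Papadimitriou [1], building on Ullman and Van Gelder [12], classified chain programs with one recursive rule as being in NC or P-complete. We know of no such classification for numerical solutions.

**Our Results.** Fix the form of the equation, and let the dimension and all coefficients be the input. The coefficients are nonnegative and mutually independent, and every term has a scalar weight. Call the form *tame* if, after collecting like terms and possibly transposing, it is a special case of one of

$$
\begin{aligned}
&\text{(T1)}&X&=K+\textstyle\sum_l A_lXC_l,\\
&\text{(T2)}&X&=K+XC+\textstyle\sum_{j\ge1}A_jX^j,\\
&\text{(T3)}&X&=K+AX+XC+DXEX,\\
&\text{(T4)}&X&=K+AX+XC+XBX+X^iDX^i+\textstyle\sum_{e\ge2}\lambda_eX^e\qquad(\text{one fixed } i\ge2).
\end{aligned}
$$

Tame equations have nonlinear depth at most 3. Given an upper bound on the least solution, they can be solved to any precision in P-time. Every other form has unbounded nonlinear depth and is PosSLP-hard to approximate (Theorem 1). So unless PosSLP is in P, the parameter introduced in [11] to analyze one algorithm marks the exact limit for all algorithms on these problems.

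The boundary is delicate, as these right-hand sides show.

| P-time | PosSLP-hard |
|---|---|
| $K+AX+XC+DX^2$ | $K+AXC+\lambda X^2$ |
| $K+AX^2$, and $K+XBX$ | $K+AX^2+XBX$ |
| $K+AXBX$ | $K+AX^2C$ |
| $K+X^2AX^2$ | $K+XAX^2$ |
| $K+XAX+X^3BX^3$ | $K+X^2AX^2+X^3BX^3$ |

Family (T1) is linear algebra. The stochastic cases of (T2) and (T3) with $C=0$, and of the Riccati equation, reduce to QBDs by standard constructions [3, 10]. To our knowledge the remaining cases of (T2)–(T4) are new.

The hardness results are not explained by the ability to simulate a stack. The grammar $S\to k\mid SS\mid aSc$ of the equation $X=K+\lambda X^2+AXC$ generates a one-counter language. Its solutions therefore have no doubly exponentially small entries, and yet they are hard to approximate.

The depth bound extends the pumping argument of [7] to ambiguous grammars. The hardness proof borrows two devices: representing a signed number by two nonnegative numbers of known sum [8], and amplifying a tiny gap by nested square roots [5, 8]. The new difficulty is that a term such as $AXC$ cannot copy a value. We make copies by cancellation, using the Hankel matrix of the square-root function.

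We do not classify systems of several matrix equations, or equations in which a coefficient is repeated. Our hard instances have least solution at most 1 entrywise, but we do not claim that their coefficients are stochastic.

Section 2 gives definitions and the main theorem. Section 3 treats tame formats. Section 4 presents the hard problem from which we reduce, and Section 5 embeds it in every format that is not tame. The two longest proofs are in the appendix.

## 2 Definitions and Background

Inequalities between matrices are entrywise, $\|\cdot\|$ is the maximum absolute row sum, and logarithms are to base 2.

An MPS is a system $x=P(x)$ of polynomial equations with nonnegative coefficients. If it has a nonnegative solution, it has a least one, $q^*$, which is the limit of *value iteration* $P^l(0)$. The *cleaned* system is obtained by deleting the variables with $q_i^*=0$, and can be computed in P-time [8].

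The *dependency graph* of the cleaned system has an edge from $x_i$ to $x_j$ when $x_j$ occurs in $P_i$. A strongly connected component (SCC) is *nonlinear* if one of its equations has a monomial with two factors from that SCC, counted with multiplicity. The *nonlinear depth* is the largest number of nonlinear SCCs on a path.

We use two published results.

**Proposition 1** ([11, Theorem 3], with the SCC depth bounded by $n$). *Let $x=P(x)$ be a cleaned quadratic MPS with rational coefficients, $n$ variables, nonlinear depth $f$ and $0<q^*\le\mathbf 1$. Let $c_{\min}$ be its least positive coefficient, and let $\alpha=\frac12\min\{1,c_{\min}\}\,q^*_{\min}$. Let $0<\epsilon<1$ and*
$$h\ge\Big\lceil 3+2^f\Big(\log\tfrac1\epsilon+n\log\big(16n\,\alpha^{-(4n+1)}\|P(\mathbf 1)\|\big)\Big)\Big\rceil .$$
*Then rounded decomposed Newton's method, with rounding parameter $h$ and $h-1$ iterations per nonlinear SCC, approximates $q^*$ within $\epsilon$. It takes time polynomial in $|P|$ and $h$.*

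**Proposition 2** ([4, Corollary 2.3]). *A nondeterministic one-counter automaton with zero tests and $n$ states that accepts some word accepts one of length at most $14n^2$.*

PosSLP is the problem of deciding whether a straight-line program (SLP) over $\{+,-,\times\}$, starting from the constant 1, outputs a positive integer.

**Definition 1.** A *term* is a word $g_0Xg_1X\cdots Xg_j$ with $j\ge1$, in which each $g_l$ is either empty or a *slot*. Its degree is $j$. A *format* is a finite list of terms, with repetitions allowed.

An *instance* of dimension $r$ consists of a matrix $K$, one matrix for each slot of each term, and one scalar $\lambda_m$ for each term $m$. The matrices are $r\times r$, and all data are nonnegative rationals. The instance is the equation
$$X=K+\sum_m\lambda_m\,m(X).$$
We view it as an MPS in $r^2$ variables, and write $X^*$ for its least nonnegative solution.

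We write slots as capital letters other than $X$. The *mirror image* of a format reverses every term, which corresponds to transposing all matrices.

**Definition 2.** A format is *tame* if it, or its mirror image, satisfies one of the following.

- (T1) Every term has degree 1.
- (T2) Every term has the form $X^j$, $AX^j$ or $XC$.
- (T3) One term is $DXEX$, and every other term is $X$, $AX$ or $XC$.
- (T4) For some $i\ge2$, every term has the form $X^j$, $AX$, $XC$, $XBX$ or $X^iDX^i$.

Otherwise it is *wild*.

Collecting like terms turns these four cases into the four equations of Section 1.

**Theorem 1.** *Fix a format.*

1. *Suppose it is tame. Then every instance for which $X^*$ exists has nonlinear depth at most 3. Given an instance, a rational $U\ge1$ bounding the entries of $X^*$, and a rational $\epsilon>0$, one can approximate $X^*$ entrywise within $\epsilon$ in polynomial time. All numbers are given in binary.*
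2. *Suppose it is wild. Then it has instances of arbitrarily large dimension $r$ with nonlinear depth $\Omega(r)$. There are also constants $\theta_1<\theta_2$ and a P-time reduction that maps an SLP to an instance and an entry $(p,q)$, such that:*
   - *all entries of $X^*$ are at most 1;*
   - *$X^*_{pq}\ge\theta_2$ if the SLP has positive output, and $X^*_{pq}\le\theta_1$ otherwise.*

From now on, constants may depend on the format.

## 3 Tame Formats

The positive half rests on the following structural theorem, proved in Appendix A.1.

**Theorem 2.** *Consider an instance of a fixed tame format, of dimension $r$, for which $X^*$ exists. Let $c$ be the minimum of 1 and all positive numbers in the instance. Then:*

1. *the nonlinear depth is at most 3;*
2. *every positive entry of $X^*$ is at least $c^{O(r^2)}$.*

*Proof of Theorem 1, part 1.* Divide $K$ by $U$, and multiply the scalar of each term of degree $j$ by $U^{j-1}$. The new instance has least solution $X^*/U$, whose entries are at most 1. Expand it into an MPS and clean it. This takes P-time because the format is fixed.

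Make the system quadratic by evaluating each monomial of higher degree through a chain of products, using fresh variables private to that monomial. The fresh variables take values that are products of boundedly many entries of $X^*/U$. A nonlinear SCC of the new system contains a nonlinear SCC of the old one, and reachability among the old variables is unchanged. So the nonlinear depth does not increase.

By Theorem 2, $f\le3$ and $\log(1/\alpha)$ has an explicit polynomial bound. Proposition 1, with error $\min\{\frac12,\epsilon/U\}$, now gives the result. ∎

## 4 Chains of Matrix Square Roots

**Definition 3.** A *square-root series* is a power series $\phi(m)=\sum_l\phi_lm^l$ with nonnegative rational coefficients and $\phi_0>0$, for which there are positive rationals $\rho,\tau,\sigma$ with
$$\phi(\rho-\delta)=\tau-\sqrt{\sigma\delta}+O(\delta)\qquad(\delta\downarrow0).$$
In particular, the series converges on $[0,\rho]$ and $\phi(\rho)=\tau$.

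A *$\phi$-chain* is a sequence $B_1,\dots,B_T$ of nonnegative rational square matrices of one size. It defines
$$Z_0=\phi_0I,\qquad N_t=B_tZ_{t-1},\qquad Z_t=\phi(N_t).$$
It is *$\Gamma$-bounded* if $\|N_t^l\|\le\Gamma\rho^l$ for all $t$ and all $l\ge0$.

**Theorem 3.** *For every square-root series $\phi$ there are constants $\Gamma$ and $\theta_1<\theta_2$, and a P-time reduction from SLPs to $\Gamma$-bounded $\phi$-chains, with the following property. The last diagonal entry of $Z_T$ is at least $\theta_2$ if the SLP has positive output, and at most $\theta_1$ otherwise.*

The proof is in Appendix A.2. We apply the theorem to the following series.

**Lemma 1.** *In each of the following, the least nonnegative solution $z=\phi(m)$ is a square-root series.*

- (S1) $z=1+mz^2$.
- (S2) $z=\kappa+mz^\iota+\lambda z^e$, *where $\iota\in\{0,1\}$, $e\ge2$, and $\kappa,\lambda$ are suitable positive rationals.*
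- (S3) $y=\frac3{16}+my+\frac3{16}yz,\quad z=1+yz$.

*Suppose that $m$ is replaced by a matrix $N\ge0$ with $\|N^l\|\le\Gamma\rho^l$ for all $l$, and that the factors of each product are written in any order. Then the least nonnegative matrix solution has $z=\phi(N)$, and its norm is $O(\Gamma)$.*

*Proof.* Value iteration produces polynomials in $m$ whose nonnegative coefficients increase. So the least solution is a power series in $m$ with nonnegative coefficients. For a matrix $N$, the iterates are the same polynomials evaluated at $N$. The last assertion will therefore follow from convergence at $\rho$.

Solving for $m$ gives $m=\psi(z)$, as follows.

| | $\psi(z)$ | $z_0$ | $\tau$ | parameters |
|---|---|---|---|---|
| (S1) | $(z-1)/z^2$ | $1$ | $2$ | |
| (S2), $\iota=0$ | $z-\lambda z^e-\kappa$ | $\frac12$ | $1$ | $\lambda=\frac1e,\ \kappa=\frac12-\lambda2^{-e}$ |
| (S2), $\iota=1$ | $1-\kappa/z-\lambda z^{e-1}$ | $\frac12$ | $1$ | $\lambda=(2e-2+2^{1-e})^{-1},\ \kappa=(e-1)\lambda$ |
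| (S3) | $1-\dfrac{3z^2}{16(z-1)}$ | $\frac43$ | $2$ | |

Every solution has $z>0$. In (S3) it has $z>1$ and $y=1-1/z$. On these ranges $\psi$ is negative below $z_0$. Moreover $\psi(z_0)=0$, $\psi'>0$ on $[z_0,\tau)$, and $\psi'(\tau)=0>\psi''(\tau)$.

Put $\rho=\psi(\tau)$. On $[0,\rho]$, the function $\phi$ is the inverse of $\psi|_{[z_0,\tau]}$. Its Taylor coefficients are therefore rational, and it has the required expansion with $\sigma=2/|\psi''(\tau)|$. ∎

## 5 Wild Formats

A format *contains* another if the latter is obtained by deleting terms and erasing slots. An instance of the smaller format is also an instance of the larger one: use zero scalars and identity matrices. We say that the term $X^iAX^j$ has *type* $(i,j)$.

**Lemma 2.** *Every wild format contains one of the following formats or its mirror image.*

- (W1) *Type $(i,j)$, with $1\le i<j$.*
- (W2) *Types $(i,i)$ and $(j,j)$, with $2\le i<j$.*
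- (W3) *Types $(0,j)$ and $(i,i)$, with $j\ge2$ and $i\ge1$.*
- (W4) *Types $(0,j)$ and $(i,0)$, with $i,j\ge2$.*
- (W5) *$AX^jC$, with $j\ge2$.*
- (W6) *$AX^jCX^j$, with $j\ge2$.*
- (W7) *$X^e$ with $e\ge2$, together with $AXC$ or $AXCX$.*

*Proof.* Suppose a format contains none of these, nor their mirror images. We show that it is tame.

First suppose some term has at least two slots. Keep any two of them, obtaining $X^aAX^jCX^b$. Erasing one more slot gives type $(a,j+b)$ or type $(a+j,b)$. As (W1) is excluded, $a\in\{0,j+b\}$ and $b\in\{0,a+j\}$. So we have $AX^jC$, $AX^jCX^j$, or the mirror image of the latter. As (W5) and (W6) are excluded, $j=1$. Hence no term has three slots, and every two-slot term is $AXC$, $AXCX$ or $XAXC$.

Fix a two-slot term. As (W7) is excluded, all other terms have degree 1. If the fixed term also has degree 1, we are in (T1). Otherwise a second two-slot term would produce (W7), so we are in (T3).

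Now suppose every term has at most one slot. As (W1) is excluded, all types have the form $(0,j)$, $(i,0)$ or $(i,i)$. If a type $(0,j)$ with $j\ge2$ occurs, then excluding (W3) and (W4) leaves (T2). The case of $(i,0)$ with $i\ge2$ is its mirror image. If neither occurs, then excluding (W2) leaves (T4). ∎

**Lemma 3.** *For each of* (W1)–(W7) *there is a square-root series $\phi$ with the following property. From a $\Gamma$-bounded $\phi$-chain of $T$ matrices of size $n$, one can build in P-time an instance of dimension $O(nT)$ such that:*

- *$X^*$ contains $Z_T$ as a submatrix;*
- *the entries of $X^*$ are bounded by a constant depending on $\Gamma$;*
- *if $n=1$ and all $B_t>0$, the nonlinear depth is at least $T$.*

*Proof.* Put $B_0=0$ and $N_0=0$. The instance has one *layer* for each $t=0,\dots,T$.

**(W7).** Use (S2), with $\iota=0$ for $AXC$ and $\iota=1$ for $AXCX$. Let $K=\kappa I$, and give $X^e$ the scalar $\lambda$. Let $A$ have the block $B_t$ in position $(t,t-1)$, and let $C$ have the block $I$ in position $(t-1,t)$. Value iteration stays block diagonal, and block $t$ satisfies $Z_t=\kappa I+N_tZ_t^\iota+\lambda Z_t^e$.

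**Graded instances.** In the other six cases, all scalars are 1 and the indices are divided into consecutive *levels* of equal size. The matrix $K$ has only blocks $K_h$ leading from level $h$ to level $h+1$. The slot of a term of type $(i,j)$ has only blocks $A_h$ leading from level $h+i$ to level $h+1-j$.

Then $X^*$ has only blocks $X_h$ from level $h$ to level $h+1$. The term contributes
$$X_h\cdots X_{h+i-1}\;A_h\;X_{h+1-j}\cdots X_h$$
to the equation for $X_h$. We call the term *active* at $h$ if $A_h\neq0$.

Levels not mentioned below are *idle*: they have $K_h=I$ and no active term, so $X_h=I$. We pad both ends with idle levels. A level may consist of several *tracks* of size $n$. We write $[P]_{ab}$ for the matrix with block $P$ in track position $(a,b)$ and zeros elsewhere.

In each case we exhibit a solution $\bar X$ and the reduced equations satisfied by its non-constant blocks. This identifies $X^*$. Indeed $K\le X^*\le\bar X$, so $X^*$ has the same zero blocks and constant blocks as $\bar X$. Its other blocks therefore satisfy the same reduced equations. By Lemma 1, applied layer by layer, $\bar X$ gives their least solution.

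**(W1).** At level $h=t(j-1)$, let $K_h=I$ and $A_h=B_t$. Since $i<j$, the levels $h+1,\dots,h+i-1$ are idle. Thus $X_h=Z_t$ satisfies $Z_t=I+Z_tN_tZ_t$, which is (S1).

**(W2).** Use two tracks, and let $h=tj$.

- At $h$, let $K_h=[I]_{00}$ and activate type $(j,j)$ with $[B_t]_{01}$.
- At $h+1$, let $K_{h+1}=I$ and activate type $(i,i)$ with $[I]_{10}$.

Since $2\le i<j$, the equations are
$$X_h=[I]_{00}+X_hX_{h+1}[B_t]_{01}X_{h+1-j}X_h,\qquad X_{h+1}=I+X_{h+1}[I]_{10}X_hX_{h+1}.$$
Taking $X_h=[Z_t]_{00}$ and $X_{h+1}=I+[Z_t]_{10}$ reduces them to (S1).

**Relays for (W3) and (W4).** Use tracks $0,\dots,i$. Suppose layer $t-1$ ends at level $g$, with $V_0=X_g=[Z_{t-1}]_{00}$. For $l=1,\dots,i$, put a *relay* at level $g+l(j-1)$. It has constant block $I$, and type $(0,j)$ is active there with $[I]_{l,l-1}$.

The block $V_l$ of the relay satisfies $V_l=I+[I]_{l,l-1}V_{l-1}V_l$. By induction, $[I]_{l,l-1}V_{l-1}$ lies in track row $l$ and in track columns below $l$. Hence
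$$V_l=I+[I]_{l,l-1}V_{l-1}.$$
The $(l,0)$ block of $V_l$ is $Z_{t-1}$, and its track row 0 is that of the identity.

Layer $t$ begins at $h=g+(i+1)(j-1)$, with a block $X_h=[Y]_{00}$. Activate type $(0,j)$ there with $[B_t]_{0i}$. It contributes $[N_tY]_{00}$. Different layers are more than $i$ levels apart, and relays act as the identity on track row 0. So the relays and the other layers do not affect the terms added next.

**(W3).** The layer is the single level $h$. Let $K_h=[\kappa I]_{00}$, and also activate type $(i,i)$ with $[\lambda I]_{00}$. Then $Y=\kappa I+N_tY+\lambda Y^2$. This is (S2) with $\iota=1$ and $e=2$, and $Z_t=Y$.

**(W4).** The layer consists of levels $h$ and $h+1$.

- At $h$, let $K_h=[\frac3{16}I]_{00}$ and also activate type $(i,0)$ with $[\frac3{16}I]_{00}$.
- At $h+1$, let $K_{h+1}=[I]_{00}$ and activate type $(0,j)$ with $[I]_{00}$.

With $X_{h+1}=[Z_t]_{00}$ we obtain (S3):
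$$Y=\tfrac3{16}I+N_tY+\tfrac3{16}YZ_t,\qquad Z_t=I+YZ_t .$$

**Two slots.** For (W5) and (W6), choose an injective map $\pi$ from the active levels to levels. Let $A$ have a block $A_h$ from level $h$ to level $\pi(h)$. Let $C$ have a block $C_h$ from level $\pi(h)+j$ to level $h+1$ in (W5), and to level $h+1-j$ in (W6). By injectivity, $X^*$ is again graded. The term contributes
$$A_hX_{\pi(h)}\cdots X_{\pi(h)+j-1}C_h$$
to $X_h$, followed in (W6) by the factor $X_{h+1-j}\cdots X_h$.

The layers now consist of pairs of consecutive levels, and any two pairs are separated by $j$ idle levels. A superscript $-$ refers to the previous layer. The first level $h$ of layer 0 is inactive, since $B_0=0$.

**(W5).** Layer $t$ has two pairs, $(h,h+1)$ and $(g,g+1)$. Call their four blocks $N_t,Y,Z_t,W$, in this order. Put
$$\pi(h)=g^--j+1,\qquad\pi(h+1)=g,\qquad\pi(g)=h+1,\qquad\pi(g+1)=h.$$
This map is injective because $j\ge2$. Let $A_h=B_t$, and let the other slot blocks be $I$. Let the constant block be $I$ at $h+1$ and zero at the other three levels. The equations are
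$$N_t=B_tZ_{t-1},\qquad Y=I+Z_tW,\qquad Z_t=Y,\qquad W=N_tY,$$
which give (S1).

**(W6).** Use two tracks and one pair $(h,h+1)$ per layer.

- At $h$, let $K_h=I$, $\pi(h)=h^-$, $A_h=[B_t]_{10}$ and $C_h=I$.
- At $h+1$, let $K_{h+1}=[I]_{00}$, $\pi(h+1)=h+1$, $A_{h+1}=I$ and $C_{h+1}=[I]_{01}$.

The equations are
$$X_h=I+[B_t]_{10}X_{h^-}X_{h^-+1}X_h,\qquad X_{h+1}=[I]_{00}+X_{h+1}[I]_{01}X_hX_{h+1}.$$
Taking $X_h=I+[N_t]_{10}$ and $X_{h+1}=[Z_t]_{00}$ reduces them to (S1).

In all seven cases the blocks are bounded by Lemma 1. If $n=1$ and all $B_t>0$, the reduced equations show that $Z_t$ lies in a nonlinear SCC for $t\ge1$. They also show that it depends on $Z_{t-1}$ and on no later layer. So the nonlinear depth is at least $T$. ∎

*Proof of Theorem 1, part 2.* By Lemma 2 and transposition, it suffices to treat (W1)–(W7). Combine Theorem 3 with Lemma 3. Then rescale by a constant, as in Section 3, to make all entries of $X^*$ at most 1. For the depth, apply Lemma 3 to the 1-bounded scalar chain with $B_t=\rho/\tau$. ∎

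## A Deferred Proofs

### A.1 Proof of Theorem 2

In case (T1) the system is linear, so the nonlinear depth is 0. A positive variable reaches a positive constant term in fewer than $r^2$ steps, which gives part 2.

Case (T3) reduces to (T2). Take
$$\tilde K=\begin{pmatrix}0&K\\E&0\end{pmatrix},\quad \tilde A_1=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad \tilde A_3=\begin{pmatrix}D&0\\0&0\end{pmatrix},\quad \tilde C=\begin{pmatrix}0&0\\0&C\end{pmatrix}.$$
The equation $\tilde X=\tilde K+\tilde X\tilde C+\tilde A_1\tilde X+\tilde A_3\tilde X^3$ has least solution $\left(\begin{smallmatrix}0&X^*\\E&0\end{smallmatrix}\right)$. Its cleaned system is the original one, with the positive entries of $E$ as extra variables having constant equations. It remains to treat (T2) and (T4).

**Paths.** Form a graph on $\{1,\dots,r\}$. For each coefficient matrix and each of its positive entries $(p,q)$, add an edge $p\to q$ labelled by the corresponding lower-case letter. Let $L$ be the language of the grammar

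$$
\begin{aligned}
S&\to k\mid Sc\mid a_jS^j &&\text{in case (T2)},\\
S&\to k\mid aS\mid Sc\mid SbS\mid S^idS^i\mid S^e\ \ (\lambda_e>0)&&\text{in case (T4)}.
\end{aligned}
$$

For a pair $F=(p,q)$, an *$F$-path* is a path from $p$ to $q$ whose label is in $L$. By value iteration, $X^*_{pq}$ is a sum over the $F$-paths and their parse trees. Each summand is the product of the entries and scalars used. So the variables of the cleaned system are the pairs $F$ that have an $F$-path.

Give the letters additive weights
$$\omega(k)=1,\quad \omega(a)=\omega(c)=0,\quad \omega(b)=-1,\quad \omega(d)=1-2i,\quad \omega(a_j)=1-j.$$
Let $\Sigma=\{0\}$ in case (T2). In case (T4), let $\Sigma$ be the additive monoid generated by the numbers $e-1$ with $\lambda_e>0$. Induction on derivations gives $\omega(L)\subseteq1+\Sigma$.

**The language of (T2).** A word is in $L$ if and only if both of the following hold.

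- (i) Every $c$ immediately follows a $k$ or a $c$.
- (ii) After deleting the $c$'s, the word has weight 1 and all its proper prefixes have weight at most 0.

Indeed, (ii) is the usual description of terms in prefix notation, and (i) allows every $c$ to be attached at a leaf.

**The language of (T4).** A *block* is a word in $a^*kc^*(ba^*kc^*)^*$. Every block is in $L$ and has weight 1. A *gap* is a nonempty concatenation of blocks. Equivalently, it is a word over $\{a,b,c,k\}$ that begins with $a$ or $k$, ends with $k$ or $c$, and has no factor in $\{a,b\}\{b,c\}$.

Let $L_0$ be the set of gaps with weight in $1+\Sigma$. Let $H$ be the set of words $g_0dg_1\cdots dg_t$, with $t\ge0$, whose total weight is in $i+\Sigma$ and in which every $g_l$ is a gap of weight at least $i$.

**Lemma 4.** *In case* (T4):

1. *the $d$-free words of $L$ are exactly those of $L_0$;*
2. *every other word of $L$ has the form $g_0d\cdots dg_t$, where all the $g_l$ are gaps of weight at least $i$;*
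3. *$L^i=H$.*

*Proof.* Call a word *good* if it is a gap or has the form in part 2. Goodness is preserved by prefixing $a$, by appending $c$, by concatenation, and by joining two words with $b$. None of these operations lowers the weight of a gap. In a concatenation of $i$ good words, every maximal gap has weight at least $i$. So the rule $S\to S^idS^i$ preserves goodness too.

Thus every word of $L$ is good. Together with $\omega(L)\subseteq1+\Sigma$, this gives part 2, one inclusion of part 1, and $L^i\subseteq H$. Also $L_0\subseteq L$, because $S$ derives $S^n$ for every $n\in1+\Sigma$.

For $H\subseteq L^i$, replace each block by $S$. We show by induction on $t$ that $S^i$ derives the resulting form $S^{n_0}d\cdots dS^{n_t}$. For $t=0$ this holds because $n_0\in i+\Sigma$.

For $t\ge1$, put $x_l=n_l-(2i-1)$. Each $x_l$ is at least $1-i$. So is their sum, which is the total weight minus $2i-1$. Undoing one application of $S\to S^idS^i$ replaces two adjacent $x_l$ by their sum, and keeps the total weight. We need this sum to be at least $1-i$.

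If some $x_l\ge0$, merge it with a neighbour. If all $x_l$ are negative, any two adjacent ones sum to at least the total. In both cases the induction hypothesis applies. ∎

**Proof of part 2 of Theorem 2.** In both cases $L$ is accepted by a one-counter automaton of constant size.

For (T2), the counter stores minus the weight of the prefix read so far.

For (T4), cut a parse tree at the topmost applications of the $d$-rule. This shows that $L$ arises from $L_0$ by replacing some letters $k$ with words of $HdH$. The language $L_0$ is regular, because $\Sigma$ is ultimately periodic. To accept $H$, check the gaps in the finite control and keep the weight in the counter, with its sign in the control. At the end, subtract $i$ and a guessed sum of generators of $\Sigma$, and test for zero.

Apply Proposition 2 to the product of this automaton with the graph. Every variable $F$ has an $F$-path of length $O(r^2)$. Each rule contains a letter or at least two $S$'s, so a parse tree of this path has $O(r^2)$ nodes. Its contribution to $X^*_F$ is at least $c^{O(r^2)}$.

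**Dependencies.** For part 1, add a $k$-edge $[F]$ from $p$ to $q$ for every variable $F=(p,q)$. This changes neither the variables nor the dependency graph. Replacing an edge $[F']$ in an $F$-path by an $F'$-path gives another $F$-path.

Say that $F$ *depends on* $F'$ if the dependency graph has a walk, possibly empty, from $F$ to $F'$. Two facts follow.

- (D1) $F$ depends on $F'$ if and only if some $F$-path uses $[F']$.
- (D2) If $F$ lies in a nonlinear SCC, there is an $F$-path of the form $u[F]v[F]w$.

For (D1), each node of a parse tree spans a subpath whose endpoints form a variable, and parent–child pairs are dependency edges. Conversely, a walk gives a branch of a parse tree, and every subtree off that branch can be taken to be a single added edge.

For (D2), walk from $F$ to an equation having a monomial with two factors in the SCC. Then walk back to $F$ from each of the two factors.

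**Lemma 5.** *Let $u[F]v[F]w$ and $\alpha[F']\beta$ be $F$-paths, and let $y$ be an $F'$-path. Put*
$$z=\beta\,wwvuu\,[F]\,v\,\alpha .$$
*Then $yzy$ is a path with the same endpoints as $y$. It is a factor of an $F$-path built from these pieces, and $\omega(zy)\in\Sigma$.*

*Proof.* Let $\Pi_0=[F]$ and $\Pi_{n+1}=u\Pi_nv\Pi_nw$. These are $F$-paths, and $\Pi_3$ contains the factor $[F]\,wwvuu\,[F]\,v\,[F]$. Replacing the first and last $[F]$ of this factor by $\alpha y\beta$ gives an $F$-path containing $yzy$. Finally,
$$\omega(zy)=\big(\omega(\alpha k\beta)-1\big)+2\big(\omega(ukvkw)-1\big)+\big(\omega(y)-1\big)\in\Sigma.\qquad∎$$

**Depth in case (T2).** Let $F$ and $F'$ lie in nonlinear SCCs, with $F$ depending on $F'$. Apply Lemma 5 with $y=[F']$.

By (D2), there is an $F'$-path $u'yv'$ in which $v'$ contains a $k$. By (ii), $\omega(u')\le-1$. For every $n$, the path $(u')^ny(v')^n$ is an $F'$-path. Take $n$ larger than the length of $yzy$, and replace $y$ by $yzy$.

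Condition (i) still holds, because $yzy$ is a factor of a word of $L$ and begins and ends with $k$. Condition (ii) also holds. The total weight is unchanged, prefixes ending inside $yzy$ have negative weight, and the other prefixes keep their weights.

So we have an $F'$-path that uses $[F]$. By (D1), $F$ and $F'$ lie in the same SCC. The nonlinear depth is therefore at most 1.

**Depth in case (T4).** Call a dependency edge *deep* if the term $X^iDX^i$ gives rise to it. The *rank* of a variable is the largest number of deep edges on a walk starting from it, capped at 2. Rank does not increase along edges.

It suffices to prove the following claim, since a path then meets at most one nonlinear SCC of each rank 0, 1, 2.

> If $F$ lies in a nonlinear SCC and depends on a variable $F'$ of the same rank, then $F'$ depends on $F$.

*Rank 0 or 1.* No walk from $F$ to $F$ or to $F'$ has a deep edge, for otherwise $F$ would have larger rank. So the paths $u,v,w,\alpha,\beta$ given by (D1) and (D2) can be taken $d$-free. Apply Lemma 5 with $y=[F']$. The label of $yzy$ is a factor of a gap and begins and ends with $k$, so it is itself a gap. Its weight is in $1+\Sigma$. By Lemma 4, $yzy$ is an $F'$-path, and it uses $[F]$.

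*Rank 2.* Take a walk from $F'$ with two deep edges, and let $F''$ be the source of the second. Then $F''$ has a path $y=y_1dy_2$ labelled $k^idk^i$. Because of the first deep edge, there is an $F'$-path in which $y$ lies inside one of the two factors $S^i$ of an application of the $d$-rule. The label of that factor is in $L^i=H$.

Apply Lemma 5 to $F$, $F''$ and $y$, and replace $y$ by $yzy$. This inserts $y_2zy_1d$ after a letter $d$. The word $dy_2zy_1d$ is a factor of a word of $L$, so by Lemma 4 the inserted gaps have weight at least $i$. The total weight grows by $\omega(zy)\in\Sigma$.

The enlarged factor is therefore still in $H=L^i$. We again have an $F'$-path that uses $[F]$, and the claim follows from (D1). ∎

### A.2 Proof of Theorem 3

Fix $\phi$. Constants in this subsection depend only on $\phi$. Let $\nu$ be the output of the SLP. Replacing $\nu$ by $2\nu-1$, we may assume $\nu\neq0$.

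A *tower* is a sequence of rational matrices $K_t,A_t,C_t$ of compatible sizes, with $A_1=0$. It defines square matrices
$$M_t=K_t+A_tY_{t-1}C_t,\qquad Y_t=\phi(M_t).$$
It is *safe* if all its matrices are nonnegative and
$$\|M_t\|\le\rho,\qquad \|A_t\|\le\rho/\tau,\qquad \|C_t\|\le1.$$
A direct sum of safe towers of equal length is safe. A tower can be lengthened by adding a zero layer at the bottom.

We evaluate the SLP in a tower with signed entries, make that tower safe, extract and amplify the sign, and finally convert the tower into a chain.

**Step 1: a signed tower.**

**Lemma 6.** *There is a constant $\Gamma_0\ge1$ with the following property. From the SLP one can compute in P-time a polynomially bounded size $s$ and an integer $e^*\ge1$, in binary, with $|\nu|\le2^{e^*}$. Given also a rational $0<\mu\le1$, one can compute in P-time a tower of $s\times s$ matrices, and matrices $U,V$, such that:*

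1. *every $M_t$ is nilpotent;*
2. *the entries of $K_t/\mu$, $A_t/\mu$, $C_t$, $U$ and $V$ are at most $\Gamma_0$ in absolute value;*
3. *the last layer satisfies $\mu\,UY_TV=\operatorname{diag}(a,a^2)$, where $a=\mu^{e^*}\nu$.*

*Proof.* We keep a list of numbers as a diagonal matrix $D$, and transform it in *stages*
$$D\mapsto U'\phi(\mu W)V'.$$
Here $W$ is the weighted adjacency matrix of a disjoint union of directed paths. Each edge has weight 1 or an entry of $D$, and each entry of $D$ is used at most once.

Thus $W$ is nilpotent, and $W=K'+A'DC'$ for 0/1 matrices $K',A',C'$. The matrix $A'$ has at most one 1 in each row, and $C'$ has at most one 1 in each column. If the entries of all $U',V'$ are bounded by a constant, then consecutive stages form a tower with properties 1 and 2, after padding with zeros.

*Copying.* The series $\phi$ is not a rational function, because of its behaviour at $\rho$. By Kronecker's theorem, a power series whose Hankel matrix has finite rank is rational. So there are an integer $n_0$ and rational matrices $U_0,V_0$ with
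$$U_0\,(\phi_{p+q+1})_{0\le p,q\le n_0}\,V_0=I_5 .$$
Take a path of $2n_0+1$ edges whose middle edge has weight $x$ and whose other edges have weight 1. Consider the vertex $p$ steps before the middle edge and the vertex $q$ steps after it. The corresponding entry of $\phi(\mu W)$ is $\phi_{p+q+1}\mu^{p+q+1}x$.

Multiply this submatrix by $U_0\operatorname{diag}(\mu^{n_0-p})$ on the left and by $\operatorname{diag}(\mu^{n_0-q})V_0$ on the right. The result is $\mu^{2n_0+1}xI_5$. So one stage makes five scaled copies of every entry of $D$.

*Multiplying.* Fix $k_0\ge2$ with $\phi_{k_0}>0$. A path of $k_0$ edges with weights $x,x',1,\dots,1$ has end-to-end entry $\phi_{k_0}\mu^{k_0}xx'$. The matrices $U',V'$ can divide by $\phi_{k_0}$, and can add or subtract the results of different paths.

Put $e_1=k_0+2n_0+1$ and $e_2=k_0+4n_0+2$. A copying stage followed by a multiplying stage can produce any list of expressions of the forms
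$$\mu^{e_1}x_1,\qquad\mu^{e_2}x_1x_2,\qquad\mu^{e_2}(x_1x_2\pm x_3x_4),$$
provided each input occurs at most five times in the list. Call this a *round*.

Represent a gate of value $\nu'$ by a pair $(x,z)=(\mu^e\nu',\mu^e)$, starting with $(1,1)$. One round retains all earlier pairs, each scaled by $\mu^{e_1}$. It also appends the pair of the next gate,
$$\mu^{e_2}(xx',\,zz')\qquad\text{or}\qquad\mu^{e_2}(xz'\pm x'z,\,zz').$$
No input occurs more than five times. The exponents do not depend on $\mu$ and have polynomially many bits. The new exponent is at least $e+e'+1$, so $|\nu'|\le2^e$ for every pair, by induction.

Let $x=\mu^e\nu$ belong to the output gate. A last round produces $\mu^{e_1}x$ and $\mu^{e_2}x^2$. Put $e^*=e+e_1+1$. Multiplying the second row of the last $U'$ by $\mu^{k_0+1}$ gives property 3. ∎

Choose a rational $\Gamma_1>0$ such that
$$\big|\phi(\rho-\sigma x^2)-\tau+\sigma|x|\big|\le\Gamma_1x^2\qquad\text{whenever }\sigma x^2\le\rho. \tag{1}$$
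We need the two numbers
$$\xi_1=-\sigma a^2,\qquad \xi_2=\frac{\rho}{2\tau}\big(\sigma a-\Gamma_1a^2\big).$$
By Lemma 6, each has the form $\mu\,uY_Tv$ for a row $u$ and a column $v$ with bounded entries. Enlarge $\Gamma_0$ to bound these entries too.

**Step 2: removing signs.** Assume
$$\mu\le\mu_0:=\frac{\rho}{4s^2\Gamma_0^2(1+\tau)}.$$
For matrices $P,Q$ of equal size, write
$$\langle P,Q\rangle=\frac12\begin{pmatrix}P+Q&P-Q\\P-Q&P+Q\end{pmatrix}.$$
These matrices add and multiply componentwise in $P$ and $Q$. If $|Q|\le P$, then $\langle P,Q\rangle$ is nonnegative and has the row sums of $P$.

Let $J$ be the $s\times s$ matrix with all entries $1/s$. Since $J^2=J$, the matrix
$$G=\phi(\rho J)=\phi_0I+(\tau-\phi_0)J$$
is rational, with row sums $\tau$. Define
$$\hat K_t=\big\langle\rho J-|A_t|G|C_t|,\;K_t\big\rangle,\qquad \hat A_t=s\Gamma_0\big\langle|A_t|,A_t\big\rangle,\qquad \hat C_t=\frac{1}{s\Gamma_0}\big\langle|C_t|,C_t\big\rangle .$$

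The entries of $|K_t|+|A_t|G|C_t|$ are at most $\mu(\Gamma_0+s\tau\Gamma_0^2)\le\rho/s$, so $\hat K_t\ge0$. Also $\|\hat A_t\|\le\mu s^2\Gamma_0^2\le\rho/\tau$ and $\|\hat C_t\|\le1$. By induction,
$$\hat M_t=\langle\rho J,M_t\rangle,\qquad \hat Y_t=\langle G,Y_t\rangle .$$
Hence the new tower is safe.

Now let $\xi=\mu uY_Tv$ be $\xi_1$ or $\xi_2$. Let $\hat u$ be $2\mu\Gamma_0$ times the first row of $\langle|u|,u\rangle$. Let $\hat v$ be $\Gamma_0^{-1}$ times the first column of $\langle|v|,v\rangle$. Then
$$\hat u\hat Y_T\hat v=\mu|u|G|v|+\xi,\qquad \mu|u|G|v|\le\frac\rho4,\qquad\|\hat u\|\le\frac{\rho}{2\tau},\qquad\|\hat v\|\le1 .$$
So for every rational $b\ge\rho/2$, we can compute a rational $b'\ge0$ with
$$b+\xi=b'+\hat u\hat Y_T\hat v. \tag{2}$$

**Step 3: extracting the sign.** Take two copies of the safe tower. By (2), we can put on top of the first a scalar layer with argument $\rho+\xi_1$. Its value is $y=\phi(\rho-\sigma a^2)$. Lengthen the second copy by one layer at the bottom, and take the direct sum.

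By (2) again, we can add a scalar layer with argument
$$\frac{\rho}{2\tau}\,y+\frac\rho2+\xi_2=:\rho(1-\delta).$$
This argument is nonnegative. By (1),
$$\sigma(|a|-a)\le2\tau\delta\le\sigma(|a|-a)+2\Gamma_1a^2 .$$
So $0\le\delta\le1$, the tower is still safe, and
$$\delta\le\frac{\Gamma_1}{\tau}a^2\quad\text{if }\nu>0,\qquad\qquad\delta\ge\frac\sigma\tau|a|\quad\text{if }\nu<0. \tag{3}$$

**Step 4: amplifying the gap.** A further scalar layer $M_t=(\rho/\tau)Y_{t-1}$ replaces $\delta$ by
$$\gamma(\delta)=1-\phi\big(\rho(1-\delta)\big)/\tau.$$
By Definition 3, there is a constant $\kappa\ge1$ with $\kappa^{-1}\sqrt\delta\le\gamma(\delta)\le\kappa\sqrt\delta$ on $[0,1]$. After $p$ such layers, the new value $\delta'$ satisfies
$$\kappa^{-2}\delta^{2^{-p}}\le\delta'\le\kappa^2\delta^{2^{-p}}. \tag{4}$$

Fix an integer constant $\Lambda\ge10$ so large that
$$\delta_1:=\kappa^2\max\{1,\Gamma_1/\tau\}\,2^{-1.8\Lambda}\;<\;\delta_2:=\kappa^{-2}\min\{1,\sigma/\tau\}\,2^{-1.1\Lambda}.$$
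We now choose $p$ and $\mu$.

- Let $\ell_0$ be the least integer at least $\Lambda$ with $2^{-\ell_0}\le\mu_0$.
- Let $p\ge0$ be least with $\Lambda2^p\ge\ell_0e^*$.
- Put $\ell=\lceil\Lambda2^p/e^*\rceil$ and $\mu=2^{-\ell}$.

Then $p$ is polynomially bounded, $\ell_0\le\ell\le2\ell_0$, and $\Lambda2^p\le\ell e^*\le1.1\,\Lambda2^p$. Since $1\le|\nu|\le2^{e^*}$ and $\ell\ge10$,
$$2^{-1.1\Lambda}\le|a|^{2^{-p}}\le2^{-0.9\Lambda}.$$
By (3) and (4), $\delta'\le\delta_1$ if $\nu>0$, and $\delta'\ge\delta_2$ if $\nu<0$.

Add one last scalar layer, and let $T$ now denote the total length. This layer has $K_T=\rho/2$ and
$$M_T=\frac\rho2+\frac{\rho}{2\tau}\,\phi\big(\rho(1-\delta')\big).$$
The tower remains safe.

**Step 5: from a tower to a chain.** From here on, $K_t,A_t,C_t,M_t,Y_t$ refer to the safe tower just built. Work in the direct sum of the spaces of all its layers, and let $E_t$ be the inclusion matrix of the $t$-th summand. Define
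$$R_1=E_1,\qquad R_t=R_{t-1}C_t+E_t,\qquad B_t=R_t\big(A_tE_{t-1}^{\top}+\phi_0^{-1}K_tE_t^{\top}\big),$$
omitting the term with $A_1$. These matrices are nonnegative and computable in P-time. The nonzero rows of $R_t$ lie in the first $t$ summands, $E_t^\top R_t=I$, and $\|R_t\|\le1$.

We prove by induction that the chain satisfies:

- (a) $Z_tR_t=R_tY_t$ for $t\ge1$;
- (b) $Z_t$ agrees with $\phi_0I$ on all rows and columns beyond the first $t$ summands;
- (c) $\|Z_t\|\le\tau^2/\phi_0$.

Statements (b) and (c) hold for $t=0$. By (b) for $t-1$, we have $N_t=R_tQ_t$, where
$$Q_t=A_tE_{t-1}^\top Z_{t-1}+K_tE_t^\top .$$
By (a) and (b) for $t-1$,
$$Q_tR_t=A_tY_{t-1}C_t+K_t=M_t .$$
By (c) for $t-1$, safety, and $0\le K_t\le M_t$, we have $\|Q_t\|\le\rho(1+\tau/\phi_0)$. Therefore, for $l\ge1$,
$$N_t^l=R_tM_t^{l-1}Q_t,\qquad\|N_t^l\|\le(1+\tau/\phi_0)\rho^l .$$

With $\phi^+(m)=(\phi(m)-\phi_0)/m$, this gives
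$$Z_t=\phi_0I+R_t\,\phi^+(M_t)\,Q_t .$$
Statements (a) and (b) follow directly. Statement (c) follows from $\|\phi^+(M_t)\|\le(\tau-\phi_0)/\rho$. The chain is thus $\Gamma$-bounded with $\Gamma=1+\tau/\phi_0$.

Finally, $Q_TE_T=K_T=\rho/2$. So the last diagonal entry of $Z_T$ equals
$$\phi_0+\frac\rho2\,\phi^+(M_T).$$
Both $\phi$ and $\phi^+$ are strictly increasing, so this is a fixed, strictly decreasing function of $\delta'$. Let $\theta_2$ and $\theta_1$ be its values at $\delta_1$ and $\delta_2$, respectively. The entry is at least $\theta_2$ if $\nu>0$, and at most $\theta_1$ if $\nu<0$. ∎
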